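\documentclass[onecolumn,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{Homogeneous $p$-Adic Wilson-Cowan Models and the\\ Emulation of Connection Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $p$-adic Wilson-Cowan model with logistic firing rates, no refractory terms, constant inputs, and positive, non-increasing, locally constant radial kernels. Most $0$--$1$ matrices cannot be approximated by $p$-adic convolution kernels. We prove that the dynamics of every matrix can nevertheless be emulated. Given a tolerance and a bounded family of $n\times n$ connection matrices and static inputs, there is a single $p$-adic model with the following property. For each member of the family, it has a locally attracting set on which $n$ fixed neurons obey the equations of that member, up to the tolerance in the $C^1$ norm. The $p$-adic neurons are assumed to be faster than the emulated ones by a factor exceeding $1+b/4$, where $b$ bounds the norms of the matrices. More generally, we characterize, up to $C^1$-closure, the flows and inhibitory firing rates that occur on compact normally attracting invariant manifolds of these models. In particular, chaotic attractors occur for every prime $p$. The networks constructed are very deep and strongly coupled.
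\end{abstract}

\section{Introduction}

This paper compares the dynamics that a purely hierarchical wiring can support with the dynamics generated by an arbitrary connection matrix.

Z\'u\~niga-Galindo and Zambrano-Luna \cite{ZZ} transferred the model of Wilson and Cowan \cite{WC1,WC2} from the real line to the ring $\Zp$ of $p$-adic integers, whose points are the ends of an infinite rooted tree. With the firing rate $\sigma(z)=(1+e^{-z})^{-1}$ and without refractory terms, the equations are
\begin{equation}\label{WC}
\begin{aligned}
\tau\,\partial_tE&=-E+\sigma\left(w_{EE}\ast E-w_{EI}\ast I+h_E\right),\\
\tau\,\partial_tI&=-I+\sigma\left(w_{IE}\ast E-w_{II}\ast I+h_I\right).
\end{aligned}
\end{equation}
Here $E(x,t)$ and $I(x,t)$ are the excitatory and inhibitory activities at $x\in\Zp$. We call (\ref{WC}) a \emph{homogeneous network} if $h_E$, $h_I$ are constants and the four kernels are positive, locally constant, non-increasing functions of $|x|_p$. Such a network has four couplings for each level of the tree, and it is invariant under every automorphism of the tree. It also satisfies the small-world condition of \cite{ZZ}, that the kernels be bounded away from zero.

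A connection matrix $W\in\R^{n\times n}$ and an input $h\in\R^n$ define the network
\begin{equation}\label{target}
\dot u=F_{W,h}(u):=\tau_0^{-1}\left(-u+\sigma(Wu+h)\right),\qquad u\in[0,1]^n,
\end{equation}
where $\sigma$ acts on each coordinate. This form covers two populations with four arbitrary matrices, and hence the spatial discretizations of the classical model without refractory terms. In \cite[Section 6]{ZZ}, the relevance of the $p$-adic approach is made conditional on the possibility of approximating $W$ by a discretized $p$-adic kernel. The approximation of large connection matrices by ultrametric ones is left there as an open problem.

For general matrices, no such approximation by convolution kernels exists: for most $0$--$1$ matrices, these kernels do asymptotically no better than a constant, see Lemma \ref{static}. Our main result is that the approximation is not needed in order to reproduce the dynamics. If $\tau(1+\|W\|/4)<\tau_0$, then some homogeneous network has a locally attracting set on which $n$ of its neurons obey (\ref{target}) for all $t\geq0$, up to an arbitrarily small $C^1$ error in the equations and in the firing rates. A single network serves a whole bounded family of pairs $(W,h)$, and the initial state selects the pair, see Theorem \ref{matrices}.

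We deduce this from a description of the dynamics of homogeneous networks on compact normally attracting manifolds. A neuron imposes two elementary constraints: it relaxes at the rate $1/\tau$, and $\sigma$ takes values in $(0,1)$. Up to $C^1$-small perturbations there are no other constraints, see Theorem \ref{main}. In particular, every structurally stable flow on a compact manifold occurs, see Corollary \ref{chaos}.

There are three obstacles. First, a ball of $\Zp$ communicates with its complement only through its two mean activities. In Section \ref{S4} we encode the flow in a system with a single scalar feedback signal. Second, the couplings have prescribed signs and are the same in all balls of a given radius. In Section \ref{S5} we separate the signals by amplitude, and we spread each unit over so many balls that it feels only the levels meant for it. Third, all the neurons of a population have the same threshold. In Section \ref{S6} the network produces different effective thresholds by sustaining a binary pattern on its deepest levels. The pattern has the same mass in all the large balls of a given radius, so the constant inputs cancel its effect on the upper levels.

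Work on $p$-adic neural models since \cite{ZZ} includes the survey \cite{ZZD}, the bumps and pseudo-traveling waves of \cite{ZZI}, and the field theory of \cite{Zfield}. The closest result is in \cite{Zcrit}, where the stationary states of certain one-population hierarchical networks are counted and indexed by sign patterns on the leaves of a tree. Our frozen patterns use the same mechanism of bistable leaves.

The realization of prescribed dynamics is well known when the connections are free. Funahashi and Nakamura \cite{FN} proved it on finite time intervals. Vakulenko \cite{V1,V2}, developing the method of Pol\'a\v cik \cite{Po}, proved it for the large-time behavior of Hopfield networks. Rakotomalala and Zimmer \cite{RZ} recently obtained finite-time approximation by dissipative neural fields with general connection operators. In these works the target is encoded in the connections between individual neurons, a freedom that homogeneous networks lack. We know of no earlier realization theorem for a neural field with radial kernels and constant inputs.

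Section \ref{S4} combines known ideas. These are the embedding theorem of Takens \cite{Ta}, the use of linear filters followed by a static nonlinearity, as in \cite{BC} and in reservoir computing \cite{HHD,Ha}, and stabilization by a weighted Gramian \cite{Ko}. The constructions of Sections \ref{S5} and \ref{S6} are, to our knowledge, new.

\section{Homogeneous $p$-adic Wilson-Cowan models}\label{S2}

\subsection{The $p$-adic integers and the phase space}

We fix a prime $p$ and $\tau>0$. A $p$-adic integer is a series $x_0+x_1p+\cdots$ with digits in $\{0,\dots,p-1\}$, and $|x-y|_p\le p^{-k}$ means that $x$ and $y$ share their first $k$ digits. We normalize the Haar measure so that $\Zp$ has mass one. We write $\Omega(p^k|x|_p)$ for the characteristic function of $p^k\Zp$, and $G_l=\Zp/p^l\Zp$.

The kernels of a homogeneous network have the form
\begin{equation}\label{kernels}
w_{AB}(x)=\sum_{k=0}^{l}\alpha_k^{AB}\,\Omega(p^k|x|_p),\qquad \alpha_0^{AB}>0,\quad\alpha_k^{AB}\ge0,\quad A,B\in\{E,I\}.
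\end{equation}
The phase space is $\X=\mathcal C(\Zp)\times\mathcal C(\Zp)$ with the supremum norm. The right-hand side of (\ref{WC}) is globally Lipschitz on $\X$, so it defines a flow. Let $\X_l\subset\X$ be the finite-dimensional space of pairs that are constant on the balls of radius $p^{-l}$, and let $\X_l'$ be the space of pairs with zero mean on each of these balls.

\begin{remark}\label{product}
(i) We have $\X=\X_l\oplus\X_l'$. Convolution with a kernel (\ref{kernels}) vanishes on $\X_l'$ and takes values in $\X_l$. Hence (\ref{WC}) is the product of its restriction to $\X_l$ and the equation $\tau\dot v=-v$ on $\X_l'$.

(ii) The sigmoids used in \cite{ZZ} are $S_A(z)=\sigma(v_A(z-\theta_A))-\sigma(-v_A\theta_A)$, with $v_A>0$. They reduce to $\sigma$ on adding constants to $E$ and $I$, multiplying $w_{AB}$ by $v_A$, and changing the constants $h_A$. This substitution preserves homogeneity.
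\end{remark}

\subsection{Two constraints on the dynamics}

Let $M$ be a compact smooth Riemannian manifold without boundary, of dimension $d\ge1$, not necessarily connected. By a \emph{pair} $(f,g)$ we mean a $C^1$ vector field $f$ on $M$ and a $C^1$ map $g=(g_1,\dots,g_s):M\to\R^s$, with $s\geq1$. We write $f^t$ for the flow of $f$, and $L$ for the derivative along $f$.

We say that a homogeneous network \emph{carries} $(f,g)$ if there are a $C^1$ embedding $\Phi=(\Phi_E,\Phi_I):M\to\X$ and points $x_1,\dots,x_s\in\Zp$ with the following properties.
\begin{itemize}
\item[(i)] For every $m\in M$, the curve $t\mapsto\Phi(f^tm)$ solves (\ref{WC}).
\item[(ii)] $\Phi_I(m)(x_i)=g_i(m)$ for all $m$ and $i$.
\item[(iii)] $\Phi(M)$ is \emph{normally attracting}. That is, if $\mathbf N^t(m)$ is the linearized flow on the quotient bundle $\X/T\Phi(M)$, then there are $C,c>0$ such that, for all $m\in M$ and $t\ge0$,
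\[
\|\mathbf N^t(m)\|\le Ce^{-ct},\qquad \|\mathbf N^t(m)\|\,\|Df^{-t}(f^tm)\|\le Ce^{-ct}.
\]
\end{itemize}
Solutions in $\Phi(M)$ are bounded for $t\le0$, so $\Phi(M)\subset\X_l$ by Remark \ref{product}. By the same remark and the stable manifold theorem for normally hyperbolic manifolds \cite[Theorem 4.1]{HPS}, every solution that starts near $\Phi(M)$ in $\X$ converges exponentially to one of the solutions in (i).

\begin{lemma}\label{necessary}
A pair carried by a homogeneous network satisfies the following conditions.

\noindent\textup{(H1)} There are $C>0$ and $\gamma_0<1$ such that $\|Df^{-t}\|\le Ce^{\gamma_0t/\tau}$ on $M$ for all $t\ge0$.

\noindent\textup{(H2)} $0<g_i+\tau Lg_i<1$ on $M$, for $i=1,\dots,s$.
\end{lemma}

\begin{proof}
The space $\X_l'$ is a direct summand of the normal bundle, so $\|\mathbf N^t(m)\|\ge c'e^{-t/\tau}$ for some $c'>0$. Now (iii) gives (H1). By (\ref{WC}), $g_i+\tau Lg_i$ is a value of $\sigma$, which gives (H2).
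\end{proof}

By submultiplicativity, (H1) is equivalent to $\sup_M\|Df^{-t_0}\|<e^{t_0/\tau}$ for some $t_0>0$. Thus both conditions are open in the $C^1$ topology.

\section{Attracting invariant manifolds}\label{S3}

From here through Lemma \ref{frozen} we take $\tau=1$. We fix $\varepsilon>0$, a \emph{smooth} pair $(f,g)$ satisfying (H1) and (H2), and a number $\gamma$ with $\max\{0,\gamma_0\}<\gamma<1$. We also assume that $f$ has finitely many zeros, and that $Df$ has pairwise distinct complex eigenvalues at each of them.

We say that a linear equation along the orbits in a compact invariant set \emph{decays fast} if its solution operators are uniformly $O(e^{-\gamma_2t})$, $t\ge0$, for some $\gamma_2>\gamma$.

\begin{remark}\label{triangular}
If such an equation decays fast on a continuous invariant subbundle and on the quotient, then it decays fast. Indeed, its solution operators are block triangular, and variation of constants costs at most a factor $C(1+t)$.
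\end{remark}

Let $X$ be a smooth vector field on a finite-dimensional space $\V$, and let $o:\V\to\R^s$ be a linear map, which we call the read-out. We say that $X$ \emph{realizes} $(f,g)$ if there are a $C^1$ embedding $\Phi:M\to\V$ and a smooth map $\pi$ from a neighborhood of $\M=\Phi(M)$ to $M$, with $\pi\circ\Phi=\mathrm{id}$, such that:
\begin{itemize}
\item[(a)] $\M$ is invariant under the flow $X^t$;
\item[(b)] $\|DX^{-t}|_{T\M}\|=O(e^{\gamma_1t})$ for $t\geq 0$ and some $\gamma_1<\gamma$, and the linearized equation on $\V/T\M$ decays fast;
\item[(c)] $\tilde f=(D\pi\,X)\circ\Phi$ and $\tilde g=o\circ\Phi$ satisfy $\|\tilde f-f\|_{C^1}<\varepsilon$ and $\|\tilde g-g\|_{C^1}<\varepsilon$.
\end{itemize}
Then $\Phi$ conjugates the flow of $\tilde f$ to the flow on $\M$. The next lemma lists the operations that preserve this property. In (iii) and (iv) the read-out depends only on $x$.

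\begin{lemma}\label{tools}
\textup{(i)} If $X$ realizes $(f,g)$ on $\M$, and $X_n\to X$ in $C^1$ near $\M$, then $X_n$ realizes $(f,g)$ for large $n$, on manifolds converging to $\M$.

\noindent\textup{(ii)} Let $\V_0\subset\V$ be an invariant subspace. If $X|_{\V_0}$ realizes $(f,g)$ on $\M$, and the linearized equation along $\M$ decays fast on $\V/\V_0$, then $X$ realizes $(f,g)$.

\noindent\textup{(iii)} If $X$ realizes $(f,g)$ and $H$ is smooth, then so does the system $\dot x=X(x)$, $\dot v=-v+H(x)$.

\noindent\textup{(iv)} Let $F$ be smooth, and let $\mathbf B$, $\mathbf C$ be matrices such that the eigenvalues of $\mathbf B$ have negative real parts. If $\dot x=F(x,-\mathbf B^{-1}\mathbf Cx)$ realizes $(f,g)$, then for large $\Lambda$ so does
\[
\dot x=F(x,v),\qquad\dot v=\Lambda(\mathbf Bv+\mathbf Cx).
\]
\end{lemma}

\begin{proof}
(i) By (b), $\M$ is normally hyperbolic. A compact normally hyperbolic $C^1$ manifold persists, as a $C^1$-close invariant manifold, under $C^1$-small perturbations of the vector field, see \cite{F1} or \cite[Theorem 4.1]{HPS}. So $X_n$ has an invariant manifold $\Psi_n(M)$, with $\Psi_n\to\Phi$ in $C^1$. Take $\Phi_n=\Psi_n\circ(\pi\circ\Psi_n)^{-1}$. Then $\Phi_n\to\Phi$ in $C^1$, which gives (c). Each estimate in (b) is equivalent to a strict inequality at a single time, so it persists.

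(ii) Compose $\pi$ with a linear projection onto $\V_0$, and use Remark \ref{triangular}.

(iii) The function $v(m)=\int_0^\infty e^{-t}H(\Phi(\tilde f^{-t}m))\,dt$ is $C^1$ because $\gamma_1<1$. Its graph over $\M$ is invariant. The $v$-directions form an invariant subbundle of the normal bundle, with decay $e^{-t}$ and quotient $\V/T\M$. Remark \ref{triangular} applies.

(iv) Fix a ball whose interior contains $\M$. By Fenichel's slow manifold theorem \cite[Theorem 9.1]{F2}, for large $\Lambda$ there is a locally invariant graph $v=v_\Lambda(x)$ over this ball, with $v_\Lambda\to-\mathbf B^{-1}\mathbf Cx$ in $C^2$. The argument of (i) applies to the reduced field $F(x,v_\Lambda(x))$, and we lift the resulting manifold to the graph. The linearized equation for $\zeta=v-v_\Lambda(x)$ at $\zeta=0$ is $\dot\zeta=(\Lambda\mathbf B-Dv_\Lambda\,\partial_vF)\zeta$. The second term is bounded uniformly in $\Lambda$, so this equation decays fast for large $\Lambda$. Remark \ref{triangular} applies again.
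\end{proof}

\section{Systems with one feedback signal}\label{S4}

\subsection{An attracting version of the Takens embedding}

Set $N=2d$. The first lemma is a form of \cite[Theorem 3]{Ta}. We include its short proof.

\begin{lemma}\label{takens}
There is $\varphi\in C^\infty(M)$ such that $\Psi_\varphi=(\varphi,L\varphi,\dots,L^N\varphi)$ is an embedding.
\end{lemma}

\begin{proof}
If $f(m)\ne0$, then $L=\partial_1$ in suitable coordinates near $m$. Hence, for $m'\ne m$ and $0\neq v\in T_mM$, the linear maps
\[
\varphi\mapsto\Psi_\varphi(m)-\Psi_\varphi(m'),\qquad\varphi\mapsto D\Psi_\varphi(m)v
\]
are onto $\R^{N+1}$. The parameters $(m,m')$ and $(m,v)$ range over manifolds of dimension $2d<N+1$. By parametric transversality on a countable family of compact subsets, none of these vectors vanishes for a residual set of $\varphi$.

At a zero $m$ of $f$ we have $D(L^k\varphi)(m)=D\varphi(m)Df(m)^k$. It remains to require that $\varphi$ separate the zeros, and that $D\varphi(m)$ be a cyclic covector of $Df(m)$ at each zero. These conditions are open and dense, because the eigenvalues are distinct.
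\end{proof}

Define $\Theta=(\Theta_0,\dots,\Theta_N):M\to\R^{N+1}$ by
\[
\Theta_0=\prod_{j=1}^N(L+j)\varphi,\qquad\Theta_k=\prod_{1\le j\le N,\ j\ne k}(L+j)\varphi\quad(1\le k\le N).
\]
These $N+1$ polynomials in $L$ form a basis of the polynomials of degree at most $N$, so $\Theta$ is an embedding. Also $L\Theta_k=-k\Theta_k+\Theta_0$ for $k\ge1$. Let $G$ be any smooth function with $G\circ\Theta=(L+1)\Theta_0$. Then $\Theta$ maps the orbits of $f$ to solutions of
\begin{equation}\label{lure}
\dot z_0=-z_0+G(z),\qquad\dot z_k=-kz_k+z_0\quad(1\le k\le N).
\end{equation}

\begin{lemma}\label{gramian}
The function $G$ can be chosen so that the linearized flow of (\ref{lure}) on $\R^{N+1}/T\Theta(M)$ is $O(e^{-t})$.
\end{lemma}

\begin{proof}
Start from any $G$ as above. Let $\mathbf A(m)$ be the Jacobian of (\ref{lure}) at $\Theta(m)$, and let $\mathcal N_m$ be the orthogonal complement of the tangent space there. The adjoint equation $\dot\xi=-\mathbf A(f^tm)^{\top}\xi$ preserves the bundle $\mathcal N$. For $\xi\in\mathcal N_m$, let $\xi(t)$ be the solution starting at $\xi$, and put
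\[
\mathsf Q_m(\xi)=\int_0^1\varpi(t)\,\xi_0(t)^2\,dt,\qquad\varpi(t)=(1-t)e^{-2t}.
\]
If $\xi_0(t)=0$ on $[0,1]$, then the adjoint equation gives $\xi_k(t)=e^{kt}\xi_k(0)$ for $k\ge1$, and $\sum_{k\ge1}\xi_k(t)=0$. This forces $\xi=0$. Thus $\mathsf Q$ is a smooth positive definite quadratic form on $\mathcal N$. Since $\varpi(0)=1$, $\varpi(1)=0$ and $-\varpi'\ge2\varpi$, integration by parts gives
\[
\frac{d}{dt}\mathsf Q\ge2\mathsf Q-\xi_0^2
\]
along the adjoint equation.

Define $a(m)\in\mathcal N_m$ by $\mathsf Q_m(a(m),\xi)=\xi_0$ for all $\xi\in\mathcal N_m$. For $z$ near $\Theta(M)$, let $\Theta(\pi z)$ be the nearest point of $\Theta(M)$. Subtract $a(\pi z)\cdot(z-\Theta(\pi z))$ from $G$, with a cutoff away from $\Theta(M)$. On $\Theta(M)$, this leaves $G$ unchanged and subtracts $a$ from its gradient. The adjoint equation gains the term $\xi_0a$, which adds $2\xi_0^2$ to the derivative of $\mathsf Q$.

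Now $\frac{d}{dt}\mathsf Q\ge2\mathsf Q$, so $|\xi(t)|\ge ce^t|\xi(0)|$ on $\mathcal N$. The product $\xi(t)\cdot v(t)$ is constant for every solution $v$ of the linearized equation. Hence the normal component of $v(t)$ is $O(e^{-t})$ times that of $v(0)$.
\end{proof}

\subsection{Exponential units}

We now split (\ref{lure}) into branches, each with its own copy of the filters and a single nonlinearity. Let $J$ be a finite set, partitioned into nonempty subsets $J_i^+$, $J_i^-$, $0\le i\le s$. Let $\Lambda\ge2$, $\lambda_0=\Lambda$, and $\lambda_k=k$ for $1\le k\le N$. For $j\in J$, let $\kappa_j>0$ and $a_j=(a_{j0},\dots,a_{jN})\in(0,\infty)^{N+1}$. Write $z_j=(z_{j0},\dots,z_{jN})$ and
\[
y_i=\sum_{j\in J_i^+}n_j-c_i\qquad(0\le i\le s).
\]
We consider the following system, with read-out $(o_1,\dots,o_s)$:
\begin{equation}\label{branches}
\begin{aligned}
\dot z_{jk}&=-\lambda_kz_{jk}+y_0,&\dot n_j&=-n_j+\kappa_je^{-a_j\cdot z_j}&&(j\in J,\ 0\le k\le N),\\
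\dot b_i&=\Lambda\Big(\sum_{j\in J_i^-}n_j-c_i\Big),\quad&\dot c_i&=\Lambda(b_i-c_i)&&(0\le i\le s),\\
\dot r_i&=-r_i+y_i,&\dot o_i&=-o_i+\sigma(r_i)&&(1\le i\le s).
\end{aligned}
\end{equation}

\begin{lemma}\label{branchlemma}
Some system (\ref{branches}) realizes $(f,g)$.
\end{lemma}

\begin{proof}
We first consider, with $z=(y_0,z_1,\dots,z_N)$, the system
\begin{equation}\label{small}
\dot z_k=-kz_k+y_0,\qquad\dot y_i=-y_i+G_i(z),\qquad\dot r_i=-r_i+y_i,\qquad\dot o_i=-o_i+\sigma(r_i).
\end{equation}
The second equation is imposed for $0\le i\le s$, the last two for $1\le i\le s$, and $G_0$ is the function of Lemma \ref{gramian}. By (H2), we can embed $M$ by setting $z=\Theta$ and, for $i\ge1$,
\[
o_i=g_i,\qquad r_i=\sigma^{-1}\big((L+1)g_i\big),\qquad y_i=(L+1)r_i.
\]
Choose smooth $G_i$ with $G_i\circ\Theta=(L+1)y_i$. The image is invariant, with $\tilde f=f$ and $\tilde g=g$. The variables $y_i,r_i,o_i$, $i\geq1$, form a triangular system driven by $z$, with diagonal entries $-1$. By (H1), Lemma \ref{gramian} and Remark \ref{triangular}, system (\ref{small}) realizes $(f,g)$.

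On any compact box, $e^{z_0+\dots+z_N}G_i(z)$ is a $C^1$-limit of polynomials in $e^{-z_0},\dots,e^{-z_N}$. By Lemma \ref{tools}-(i), we may therefore assume that
\[
G_i(z)=\sum_{j\in J_i^+}\kappa_je^{-a_j\cdot z}-\sum_{j\in J_i^-}\kappa_je^{-a_j\cdot z},
\]
with all $\kappa_j$ and $a_{jk}$ positive. Adding one term to both sums makes them nonempty.

Next, replace the equations for the $y_i$ by $\dot n_j=-n_j+\kappa_je^{-a_j\cdot z}$, and put $y_i=\sum_{J_i^+}n_j-\sum_{J_i^-}n_j$. Complete $y_0,\dots,y_s$ to linear coordinates $(y,v)$ on $\R^J$. The new system is (\ref{small}) together with an equation $\dot v=-v+H(z)$, so Lemma \ref{tools}-(iii) applies. Then give each $n_j$ its own copies $z_{j1},\dots,z_{jN}$ of $z_1,\dots,z_N$. The differences $z_{jk}-z_{j'k}$ decay as $e^{-kt}$, so Lemma \ref{tools}-(ii) applies.

Finally, introduce $b_i,c_i$ as in (\ref{branches}), and replace $\sum_{J_i^-}n_j$ by $c_i$ in the definition of $y_i$. In the exponent of the equation for $n_j$, replace $y_0$ by a new variable $z_{j0}$ with $\dot z_{j0}=\Lambda(y_0-z_{j0})$. The matrix of the fast variables is block triangular, with diagonal blocks $-1$ and $\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$. Their equilibrium is $b_i=c_i=\sum_{J_i^-}n_j$, $z_{j0}=y_0$. Thus Lemma \ref{tools}-(iv) applies for large $\Lambda$. We fix such a $\Lambda\geq2$. Dividing $z_{j0}$ by $\Lambda$ and multiplying $a_{j0}$ by $\Lambda$ gives (\ref{branches}).
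\end{proof}

\section{Networks on finite rooted trees}\label{S5}

\subsection{Tree networks}

A \emph{tree network} has a finite set $\U$ of units, each of type $E$ or $I$. Exactly $s$ units of type $I$ are designated as outputs. We are given distinct nonempty subsets $V_1=\U,V_2,\dots,V_T$, listed by non-increasing size and including all singletons, any two of which are nested or disjoint. These sets are the vertices of a rooted tree.

Each $V_k$ has four couplings $\beta_k^{AB}\ge0$. For a unit $\nu$ of type $A$ we put
\begin{equation}\label{signs}
\beta_k(\nu,\nu')=\begin{cases}\beta_k^{AE}&\text{if $\nu'$ has type $E$},\\-\beta_k^{AI}&\text{if $\nu'$ has type $I$ and is not an output},\\0&\text{if $\nu'$ is an output}.\end{cases}
\end{equation}
The equations are
\begin{equation}\label{tree}
\dot Y_\nu=-Y_\nu+F_\nu(u_\nu),\qquad u_\nu=\theta_\nu+\sum_{k:\,\nu\in V_k}\ \sum_{\nu'\in V_k}\beta_k(\nu,\nu')Y_{\nu'}.
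\end{equation}
Here $F_\nu=\sigma$ for the outputs and $F_\nu=\exp$ otherwise. The constants $\theta_\nu$ are arbitrary, except that they take one common value $\theta_*$ at the outputs. The read-out consists of the output coordinates.

The Jacobian of (\ref{tree}) is $-\mathrm{Id}+\sum_k\mathbf J_k(Y)$, where $\mathbf J_k$ has entries $F_\nu'(u_\nu)\beta_k(\nu,\nu')$ for $\nu,\nu'\in V_k$, and zero elsewhere.

\begin{lemma}\label{treelemma}
Some tree network realizes $(f,g)$ on a manifold $\M$ with the following property. For each $j=2,\dots,T$ there is an inner product on $\R^{\U}$ such that
\begin{equation}\label{modules}
\Big\langle\Big(-\mathrm{Id}+\sum_{k\ge j}\mathbf J_k(Y)\Big)v,v\Big\rangle<-\gamma\langle v,v\rangle\qquad\text{for all }Y\in\M,\ v\ne0.
\end{equation}
\end{lemma}

\begin{proof}
We take one unit $\nu$ for each variable $x_\nu$ of the system in Lemma \ref{branchlemma}. The units $n_j,b_i,r_i$ have type $E$. The units $z_{jk},c_i,o_i$ have type $I$, and the $o_i$ are the outputs. We call $z_{jk},b_i,c_i,r_i$ the linear units.

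Let $\eta>0$ be small and put $\vartheta=\eta^4$. We give each unit an input scale $\eta_\nu$, equal to $\eta^3$ for $z_{jk}$, to $\eta^2$ for $r_i$, to $\eta$ for $b_i,c_i$, and to $1$ for $n_j,o_i$. We give each non-output unit an amplitude
\[
\mu_\nu=\begin{cases}1&\text{for $c_0$, and for $n_j$ with $j\in J_0^+$},\\ \vartheta&\text{for $c_i$, and for $n_j$ with $j\in J_i^+$, when $i\ge1$},\\ \vartheta^2&\text{for $n_j$ with $j\in J_i^-$, $i\ge0$},\\ \vartheta^3&\text{for $b_i$ and $r_i$},\\ \vartheta^3a_{jk}&\text{for $z_{jk}$}.\end{cases}
\]
We change coordinates by $Y_\nu=\mu_\nu(\eta_\nu^{-1}+x_\nu)$ for the linear units, $Y_\nu=\mu_\nu x_\nu$ for the $n_j$, and $Y_\nu=x_\nu$ for the outputs. The vertices of the tree are $\U$, the singletons, and the sets
\begin{gather*}
\mathsf B_j=\{n_j,z_{j0},\dots,z_{jN}\},\qquad\mathsf C_i=\{b_i,c_i\},\qquad\mathsf D_i=\mathsf C_i\cup\bigcup_{j\in J_i^-}\mathsf B_j\qquad(j\in J,\ i\ge0),\\
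\mathsf O_i=\{r_i,o_i\},\qquad\mathsf F_i=\mathsf O_i\cup\mathsf D_i\cup\bigcup_{j\in J_i^+}\mathsf B_j\qquad(i\ge1).
\end{gather*}
The table gives the couplings, and the term that each set is meant to supply. Couplings that are not listed are zero.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l}
\text{set}&\text{couplings}&\text{term supplied}\\\hline
\{z_{jk}\}&\beta^{II}=\eta^3(\lambda_k-1)/\mu_{z_{jk}}&-(\lambda_k-1)z_{jk}\ \text{ to }z_{jk}\\
\mathsf B_j&\beta^{EI}=\vartheta^{-3}&-a_j\cdot z_j\ \text{ to }n_j\\
\mathsf C_i&\beta^{EE}=\eta\vartheta^{-3},\quad\beta^{EI}=\eta\Lambda/\mu_{c_i}&b_i-\Lambda c_i\ \text{ to }b_i\\
&\beta^{IE}=\eta\Lambda\vartheta^{-3},\quad\beta^{II}=\eta(\Lambda-1)/\mu_{c_i}&\Lambda b_i-(\Lambda-1)c_i\ \text{ to }c_i\\
\mathsf O_i&\beta^{IE}=\vartheta^{-3}&r_i\ \text{ to }o_i\\
\mathsf D_i&\beta^{EE}=\eta\Lambda\vartheta^{-2}&\Lambda\sum_{J_i^-}n_j\ \text{ to }b_i\\
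\mathsf F_i&\beta^{EE}=\beta^{EI}=\eta^2\vartheta^{-1}&y_i\ \text{ to }r_i\\
\U&\beta^{IE}=\beta^{II}=\eta^3&y_0\ \text{ to every }z_{jk}
\end{array}
\]
Let $U_\nu(x)$ be the sum of the terms listed for $\nu$. Then (\ref{branches}) reads $\dot x_\nu=-x_\nu+U_\nu$ for the linear units, $\dot n_j=-n_j+\kappa_j\exp U_{n_j}$, and $\dot o_i=-o_i+\sigma(U_{o_i})$.

Below, $O(\eta)$ denotes an affine function of $x$ whose coefficients are $O(\eta)$. We claim that the contribution of each set to $u_\nu$, divided by $\eta_\nu$, is a constant, plus the term listed for $\nu$ if there is one, plus $O(\eta)$. For $\{z_{jk}\}$, $\mathsf B_j$, $\mathsf C_i$ and $\mathsf O_i$ this holds with no error. For the other sets we use $Y_\nu=O(\mu_\nu\eta^{-3})$ and $\vartheta\eta^{-3}=\eta$. The sets $\mathsf D_i$ and $\mathsf F_i$ contribute to their units of type $E$, and $\U$ contributes to its units of type $I$, the respective amounts
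\[
\eta\Big(\Lambda\sum_{j\in J_i^-}n_j+O(\eta)\Big),\qquad\eta^2\big(y_i-\eta^{-1}+O(\eta)\big),\qquad\eta^3\big(y_0-\eta^{-1}+O(\eta)\big).
\]
The unlisted recipients have $\eta_\nu=1$ in the first case, and $\eta_\nu\ge\eta$ in the other two. This proves the claim.

For the linear units we can now choose $\theta_\nu$ so that $u_\nu=\log(\mu_\nu/\eta_\nu)+\eta_\nu(U_\nu+O(\eta))$. Their equations become
\[
\dot x_\nu=-x_\nu+\eta_\nu^{-1}\left(e^{\eta_\nu(U_\nu+O(\eta))}-1\right).
\]
For $\nu=n_j$ we arrange that $u_\nu=\log(\mu_\nu\kappa_j)+U_\nu+O(\eta)$. For the outputs, the common value $\theta_*=-\eta^{-2}$ gives $u_{o_i}=r_i+O(\eta)$. Hence, in the coordinates $x$, system (\ref{tree}) converges to (\ref{branches}) in $C^1$ on compact sets as $\eta\to0$. By Lemma \ref{tools}-(i), it realizes $(f,g)$ for small $\eta$.

By the claim, each $\mathbf J_k$ also converges in these coordinates. Its limit is the part of the Jacobian of (\ref{branches}) produced by the terms listed for $V_k$. For $j\ge2$, the matrix in (\ref{modules}) omits the set $\U$. Its limit is therefore block triangular for the order $z,n,(b,c),r,o$. The diagonal blocks are constant. They are built from $-1$, the numbers $-\lambda_k$, and $\Lambda\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$, so their eigenvalues have real part at most $-1$.

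Fix $\gamma'\in(\gamma,1)$. For each diagonal block $\mathbf B$, choose an inner product with $\langle\mathbf Bv,v\rangle\le-\gamma'\langle v,v\rangle$. Add these inner products with weights that decrease rapidly along the above order. The off-diagonal blocks are bounded near the limiting manifold, so the weights can make them as small as we wish. This gives (\ref{modules}) in the limit, and hence for small $\eta$.
\end{proof}

\subsection{Radial networks}

We now make the couplings depend on the level only. A \emph{radial network} has as units a set $S$ of words of length $T$ in a finite alphabet. Each word has a type, and some words of type $I$ are outputs. Write $\omega|k$ for the first $k$ letters of $\omega$. The equations are
\begin{equation}\label{radial}
\dot Z_\omega=-Z_\omega+\rho_\omega F_\omega\Big(\theta_*+\sum_{k=1}^T\ \sum_{\omega'\in S,\ \omega'|k=\omega|k}\hat\beta_k(\omega,\omega')Z_{\omega'}\Big).
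\end{equation}
Here $F_\omega$ is as before, $\rho_\omega>0$, and $\rho_\omega=1$ for the outputs. The coefficients $\hat\beta_k(\omega,\omega')$ are obtained from numbers $\hat\beta_k^{AB}\ge0$ by the rule (\ref{signs}). The read-out consists of $s$ of the output coordinates.

\begin{lemma}\label{radiallemma}
Some radial network realizes $(f,g)$.
\end{lemma}

\begin{proof}
Take the network of Lemma \ref{treelemma} and a large integer $R$. Let $\chi_k$ be the characteristic function of $V_k$, and put $\chi_0=0$. We use the alphabet $\{0,1\}\times\{1,\dots,R^2\}$, and we replace the unit $\nu$ by the set of words
\[
S_\nu=\prod_{k=1}^T\Big(\{\chi_k(\nu)\}\times\big\{1,\dots,R^{1-\chi_k(\nu)+\chi_{k-1}(\nu)}\big\}\Big).
\]
These sets are disjoint, because the singletons are among the $V_k$. Let $S$ be their union. The words of $S_\nu$ inherit the type of $\nu$, and they are outputs if $\nu$ is. For the read-out we choose one word for each output unit.

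The words of $S_\nu$ have $R^{k-\chi_k(\nu)}$ distinct prefixes of length $k$, all equally frequent. Write $\nu\sim_k\nu'$ if $\chi_1,\dots,\chi_k$ agree at $\nu$ and $\nu'$. The sets $S_\nu$ and $S_{\nu'}$ have the same prefixes of length $k$ if $\nu\sim_k\nu'$, and they have none in common otherwise. If $\nu\in V_k$, then its $\sim_k$-class is $V_k$, because each earlier set contains $V_k$ or is disjoint from it.

Put $\hat\beta_k^{AB}=R^{k-1}\beta_k^{AB}$. For a non-output word $\omega\in S_\nu$, put $\rho_\omega=e^{\theta_\nu-\theta_*}/|S_\nu|$ and $Y_\omega=|S_\nu|Z_\omega$. For an output, put $Y_\omega=Z_\omega$. For $\omega\in S_\nu$, equation (\ref{radial}) becomes
\begin{equation}\label{replicated}
\dot Y_\omega=-Y_\omega+F_\nu\Big(\theta_\nu+\sum_{k=1}^TR^{\chi_k(\nu)-1}\sum_{\nu'\sim_k\nu}\beta_k(\nu,\nu')\,\overline Y(\nu',\omega|k)\Big),
\end{equation}
where $\overline Y(\nu',\omega|k)$ is the average of $Y$ over the words of $S_{\nu'}$ with prefix $\omega|k$.

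Let $\mathcal F_j$ be the space of vectors for which $Y_\omega$, $\omega\in S_\nu$, depends only on $\nu$ and $\omega|j$. All the words have the same first letter, so $\mathcal F_1\cong\R^{\U}$, while $\mathcal F_T=\R^S$. The space $\mathcal F_1$ is invariant. On it, (\ref{replicated}) converges to (\ref{tree}) in $C^1$ on compact sets as $R\to\infty$. Likewise, the $k$-th term $\mathbf J_k^R$ of its Jacobian converges to $\mathbf J_k$. So for large $R$ the restriction to $\mathcal F_1$ realizes $(f,g)$, and (\ref{modules}) holds with $\mathbf J_k^R$ in place of $\mathbf J_k$.

It remains to show that the copies synchronize. At a point of $\mathcal F_1$, the full Jacobian of (\ref{replicated}) is $-\mathrm{Id}+\sum_k\hat{\mathbf J}_k$, where $\hat{\mathbf J}_k$ comes from the $k$-th summand and maps $\mathcal F_j$ into $\mathcal F_{\min\{j,k\}}$. Hence, for $j\ge2$, the linearized equation on $\mathcal F_j/\mathcal F_{j-1}$ is a quotient of the equation
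\[
\dot v=\Big(-\mathrm{Id}+\sum_{k\ge j}\hat{\mathbf J}_k\Big)v,\qquad v\in\mathcal F_j.
\]
This equation decouples over the prefixes of length $j$. The values of $v$ at one prefix are indexed by a $\sim_j$-class, and we extend them by zero to a vector in $\R^{\U}$. For $k\geq j$, the matrix $\mathbf J_k^R$ is block diagonal with respect to these classes. So this vector solves the equation with matrix $-\mathrm{Id}+\sum_{k\ge j}\mathbf J_k^R$, which decays fast by (\ref{modules}) and compactness. By Remark \ref{triangular}, the linearized equation decays fast on $\mathcal F_T/\mathcal F_1$. Lemma \ref{tools}-(ii) completes the proof.
\end{proof}

\section{Frozen patterns and the realization theorem}\label{S6}

The units of (\ref{radial}) still differ in their types and weights $\rho_\omega$, and many words carry no unit at all. We now move this information from the equations into the state.

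\begin{lemma}\label{frozen}
There are a homogeneous network, with kernels of the form (\ref{kernels}), and points $x_1,\dots,x_s\in\Zp$, such that the restriction of (\ref{WC}) to $\X_l$ realizes $(f,g)$ with read-out $(I(x_1),\dots,I(x_s))$.
\end{lemma}

\begin{proof}
Take the network of Lemma \ref{radiallemma}. After multiplying the non-output variables by a small constant, and dividing the couplings by it, we may assume that $\rho_\omega<1$ for every non-output word.

\smallskip
\noindent\emph{Step 1. The pattern.} Encode the letters by distinct strings of $\lambda$ digits, for a fixed $\lambda$. We call the balls of radius $p^{-\lambda T}$ \emph{sites}. Each word is then a site, and $\omega|k=\omega'|k$ means that the two sites lie in one ball of radius $p^{-\lambda k}$.

Let $K$ be large, let $\delta=e^{-K}$, and let $Q$ be a power of $p$ with $Q\ge\delta^{-2}$. Put $q=p^2\ge4$. We divide each site into $Q$ \emph{blocks}, each block into $q$ \emph{groups}, each group into $q$ \emph{clusters}, and each cluster into $q$ \emph{cells}. At each stage the parts are balls of equal radius. The cells have radius $p^{-l}$, where $l=\lambda T+\log_pQ+6$. We identify any two blocks by means of the last six digits of their cells.

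We fix four ways of marking exactly four cells of a block.
\begin{itemize}
\item Kind $0$: the marks lie in four different groups.
\item Kind $E$: two marks lie in one cluster, and the others lie in two further groups.
\item Kind $I$: three marks lie in different clusters of one group, and the fourth lies in another group.
\item Kind $\mathrm{out}$: the marks lie in four different clusters of one group.
\end{itemize}
Put $N_E=q-2$ and $N_I=q^2$. A non-output site $\omega\in S$ of type $A$ receives $\lfloor\rho_\omega Q/N_A\rfloor$ blocks of kind $A$. An output site receives one block of kind $\mathrm{out}$. All the remaining blocks of $\Zp$ have kind $0$. Let $\xi$ be the characteristic function of the marked cells.

For a function that is constant on cells, let $\Sigma_{\rm cl}$, $\Sigma_{\rm gr}$ and $\Sigma_k$ denote the sums of its values over the cells of the cluster of $x$, the group of $x$, and the ball $x+p^{\lambda k}\Zp$, respectively. Consider the integer-valued functions
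\[
\psi_E=4\xi+\Sigma_{\rm cl}\xi-3,\qquad\psi_I=\Sigma_{\rm gr}\xi-4.
\]
On the marked cells, $\psi_E\ge2$. On the unmarked cells, $\psi_E\le-2$, except that $\psi_E=-1$ on $N_E$ cells of each block of kind $E$. Similarly $\psi_I\le-2$, except that $\psi_I=-1$ on $N_I$ cells of each block of kind $I$, and $\psi_I=0$ on $q^2$ cells of each block of kind $\mathrm{out}$. We call these last cells output cells.

We say that the variable of type $A$ in a cell is \emph{active} if $\psi_A\in\{-1,0\}$ there, and \emph{passive} otherwise. We choose $x_i$ in an output cell of the $i$-th read-out site.

\smallskip
\noindent\emph{Step 2. The network.} On $\X_l$ we consider
\begin{equation}\label{final}
\begin{aligned}
\dot E&=-E+\sigma\big(K(4E+\Sigma_{\rm cl}E-3)+U_E\big),\\
\dot I&=-I+\sigma\big(K(\Sigma_{\rm gr}E-4)+U_I\big),
\end{aligned}
\end{equation}
where
\[
U_A=\theta_*+\frac1{\delta Q}\sum_{k=1}^T\left(\hat\beta_k^{AE}\,\Sigma_k(E-\xi)-\hat\beta_k^{AI}\,\Sigma_kI\right).
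\]
Every block has four marks, so $\Sigma_k\xi$ does not depend on $x$. On $\X_l$, each of the sums, and also the identity, is the convolution with $p^l$ times the characteristic function of a ball centered at $0$. Thus (\ref{final}) has the form (\ref{WC}), with constant inputs and with kernels as in (\ref{kernels}), except that $\alpha_0^{AB}=0$.

\smallskip
\noindent\emph{Step 3. The limit $K\to\infty$.} Let $\V_0\subset\X_l$ be the space of states that agree on any two blocks of the same kind in the same site. It is invariant, because $U_A$ is constant on each site. For large $K$, the kinds present in a given site do not depend on $K$. So we can identify all the spaces $\V_0$, by taking one block of each kind in each site.

On $\V_0$ we use the coordinates $(E-\xi)/\delta$ and $I/\delta$, except that we leave $I$ unscaled on the output cells. In these coordinates, $U_A$ is an affine function whose coefficients converge as $K\to\infty$. Indeed, in the sums defining $U_A$, each scaled variable is weighted by the proportion of blocks of its kind in its site. For kind $B\in\{E,I\}$ in the site $\omega$, this proportion tends to $\rho_\omega/N_B$. Each unscaled variable has weight $1/(\delta Q)\le\delta$.

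The argument of $\sigma$ in the equation of type $A$ is $K\psi_A+U_A+O(K\delta)$, where the last term is linear in the coordinates. For every integer $j\ge2$ we have
\[
\delta^{-1}\sigma(-K+v)\to e^v,\qquad\delta^{-1}\sigma(-jK+v)\to0,\qquad\delta^{-1}\big(\sigma(jK+v)-1\big)\to0,
\]
in $C^1$ on bounded sets of $v$. Hence (\ref{final}) on $\V_0$ converges, in $C^1$ on compact sets, to the following system, in which $U_A^\infty$ is the limit of $U_A$:
\[
\dot v=-v+\begin{cases}0&\text{for a passive variable $v$},\\ \exp U_A^\infty&\text{for a scaled active variable $v$ of type $A$},\\ \sigma(U_I^\infty)&\text{for an unscaled variable $v$}.\end{cases}
\]

The limit system has an invariant subspace on which the passive variables vanish and the active variables of each site $\omega\in S$ have a common value $v_\omega$. It induces $\dot v=-v$ on the quotient. On the subspace, the active variables of a non-output site of type $B$ have total weight $N_B\cdot\rho_\omega/N_B=\rho_\omega$. So $Z_\omega=\rho_\omega v_\omega$ satisfies exactly (\ref{radial}).

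By Lemma \ref{tools}-(ii), the limit system realizes $(f,g)$. By Lemma \ref{tools}-(i), so does (\ref{final}) on $\V_0$ for large $K$. The resulting manifolds $\M_K$ stay bounded in the chosen coordinates.

\smallskip
\noindent\emph{Step 4. Stability in $\X_l$.} Take two blocks of the same kind in the same site. This kind is not $\mathrm{out}$. Hence $|\psi_A|\ge1$ on both blocks, and along $\M_K$ all the values of $\sigma'$ there are $O(\delta)$.

Consider a solution of the linearization of (\ref{final}) along $\M_K$, and let $v\in\R^{2q^3}$ be the difference of its restrictions to the two blocks. The blocks have the same state and the same variation of $U_A$, so this variation cancels. What remains is
\[
\dot v=\big(-\mathrm{Id}+O(K\delta)\big)v,
\]
with an implied constant independent of $K$. This equation decays fast for large $K$. Such differences determine a vector of $\X_l/\V_0$, so Lemma \ref{tools}-(ii) shows that (\ref{final}) realizes $(f,g)$ on $\X_l$.

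Finally, fix $K$ and add a small positive constant to each kernel. The network is now homogeneous, and it still realizes $(f,g)$ by Lemma \ref{tools}-(i).
\end{proof}

We now drop the normalizations of Section \ref{S3}.

\begin{theorem}\label{main}
Fix a prime $p$, a time constant $\tau>0$, and a compact smooth manifold $M$ without boundary. Every pair on $M$ carried by a homogeneous network satisfies \textup{(H1)} and \textup{(H2)}. Conversely, if $(f,g)$ satisfies \textup{(H1)} and \textup{(H2)}, then for every $\varepsilon>0$ some homogeneous network carries a pair $(\tilde f,\tilde g)$ with
\[
\|\tilde f-f\|_{C^1}<\varepsilon,\qquad\|\tilde g-g\|_{C^1}<\varepsilon.
\]
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{necessary}. For the second, we measure time in units of $\tau$. Smooth pairs for which $f$ has only nondegenerate zeros, with distinct eigenvalues, are $C^1$-dense. Since (H1) and (H2) are open, we may assume that $(f,g)$ is as in Section \ref{S3}. Lemma \ref{frozen} gives a network and a manifold $\M\subset\X_l$ satisfying (a)--(c). By Remark \ref{product}, the remaining normal directions in $\X$ decay as $e^{-t}$. Since $\gamma<1$, the manifold $\M$ is normally attracting in $\X$.
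\end{proof}

\begin{corollary}\label{chaos}
For every $p$ and $\tau$, every structurally stable flow on a compact manifold without boundary is orbitally equivalent to the flow of a homogeneous network on a normally attracting manifold. In particular, some homogeneous network has an attractor of positive topological entropy.
\end{corollary}

\begin{proof}
Multiply the vector field by a small positive constant, so that (H1) holds, and take $g=1/2$. Then apply Theorem \ref{main} with a small $\varepsilon$. For the last assertion, use the suspension of a hyperbolic automorphism of the two-dimensional torus. It is a transitive Anosov flow of positive entropy, and Anosov flows are structurally stable \cite{An}.
\end{proof}

\section{Homogeneous networks and connection matrices}\label{S7}

\subsection{Approximation of the matrix}

The discretization at level $l$ of a convolution kernel, radial or not, is a matrix $[w(i-j)]_{i,j\in G_l}$. A standard counting argument shows that these matrices are far from most connection matrices, however the nodes are placed on the tree. For comparison, the constant $1/2$ approximates every $0$--$1$ matrix with mean square error $1/4$.

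\begin{lemma}\label{static}
Let $n=p^l$. All but a fraction $(5/n)^n$ of the matrices $W\in\{0,1\}^{n\times n}$ have the following property. For every bijection $\iota:\{1,\dots,n\}\to G_l$ and every $w:G_l\to\R$,
\[
\frac1{n^2}\sum_{i,j}\big(W_{ij}-w(\iota(i)-\iota(j))\big)^2\ge\frac14-\frac{4\log n}{n}.
\]
\end{lemma}

\begin{proof}
Choose $W$ uniformly at random, and put $Y_{ij}=W_{ij}-1/2$. For fixed $\iota$, the approximating matrices form an $n$-dimensional space that contains the constants. Let $\mathbf P$ be the orthogonal projection onto it, for the Frobenius norm. The squared distance from $W$ to this space is $n^2/4-\|\mathbf PY\|^2$.

The unit sphere of the space has a $1/2$-net with at most $5^n$ points $v$, and $\|\mathbf PY\|\le2\max_v\langle Y,v\rangle$. By Hoeffding's inequality, each event $\langle Y,v\rangle>\sqrt{n\log n}$ has probability at most $n^{-2n}$. We sum over $v$ and over the $n!\le n^n$ bijections.
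\end{proof}

\subsection{Emulation of the dynamics}

\begin{theorem}\label{matrices}
Let $\mathcal P$ be a nonempty bounded set of pairs $(W,h)\in\R^{n\times n}\times\R^n$, and let $b$ bound the Euclidean operator norms of the matrices $W$. Assume that
\[
\tau\,(1+b/4)<\tau_0.
\]
For every prime $p$ and every $\varepsilon>0$, there are one homogeneous network and points $x_1,\dots,x_n\in\Zp$ with the following property. For each $(W,h)\in\mathcal P$ there are an inward-pointing $C^1$ vector field $\tilde F$ on $[0,1]^n$ and a $C^1$ embedding $\Phi:[0,1]^n\to\X$ such that:

\noindent\textup{(i)} $\|\tilde F-F_{W,h}\|_{C^1}<\varepsilon$;

\noindent\textup{(ii)} if $\dot u=\tilde F(u)$, then $\Phi(u(t))$ solves (\ref{WC}) for all $t\ge0$;

\noindent\textup{(iii)} the map $u\mapsto\big(\Phi_I(u)(x_1),\dots,\Phi_I(u)(x_n)\big)$ is within $\varepsilon$ of the identity in $C^1$;

\noindent\textup{(iv)} $\Phi([0,1]^n)$ is part of a normally attracting manifold, and it attracts exponentially all the solutions that start sufficiently near it in $\X$.
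\end{theorem}

\begin{proof}
The fields $F_{W,h}$, $(W,h)\in\mathcal P$, form a relatively compact set in $C^1([0,1]^n)$. After halving $\varepsilon$, we may therefore assume that $\mathcal P$ is finite.

Let $0<\varepsilon'<1$. Choose a smooth function $\zeta:\R\to[-\varepsilon',1+\varepsilon']$, with a long period $P$, such that $\zeta(u)=u$ on $[0,1]$ and $-\varepsilon'\le\zeta'\le1$. Let $M$ be the disjoint union of one torus $(\R/P\mathbb Z)^n$ for each element of $\mathcal P$. On the torus of $(W,h)$ we put
\[
f(u)=F_{W,h}\big(\zeta(u_1),\dots,\zeta(u_n)\big),\qquad g_i(u)=\frac{\zeta(u_i)+4\varepsilon'}{1+8\varepsilon'}.
\]
Since $0<\sigma'\le1/4$, we have $\|Df\|\le(1+b/4)/\tau_0<1/\tau$. This gives (H1).

To check (H2), write $\zeta_i=\zeta(u_i)$. For some $\sigma_i\in(0,1)$,
\[
\zeta_i+\tau L\zeta_i=\zeta_i+\frac{\tau}{\tau_0}\,\zeta'(u_i)\,(\sigma_i-\zeta_i).
\]
If $\zeta'(u_i)\ge0$, this is a convex combination of $\zeta_i$ and $\sigma_i$. Otherwise it is within $2\varepsilon'$ of $\zeta_i$. In both cases it lies in $[-3\varepsilon',1+3\varepsilon']$, which gives (H2).

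On the cube $[0,1]^n$ in the torus of $(W,h)$, we have $f=F_{W,h}$, and $g$ is $O(\varepsilon')$-close to the identity in $C^1$. The field $F_{W,h}$ points strictly inward on the boundary of the cube. We take $\varepsilon'$ small, apply Theorem \ref{main} with a sufficiently small tolerance, and restrict to the cubes. This gives (i)--(iii).

A solution that starts near $\Phi([0,1]^n)$ converges exponentially to a solution on $\Phi(M)$. By continuity of the stable foliation, the latter starts near the image of the cube, so it enters that image and stays there. This gives (iv).
\end{proof}

\begin{remark}
(i) Fix $(W,h)$. Any given hyperbolic equilibrium, hyperbolic periodic orbit or hyperbolic attractor of (\ref{target}) persists for $\tilde F$ when $\varepsilon$ is small. By (iv), the attracting ones are also attracting in $\X$. By Gronwall's inequality, individual solutions of (\ref{target}) are reproduced as accurately as we wish on any prescribed bounded time interval.

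(ii) A stimulus of finite duration can switch the network from one matrix to another. A state $(E_*,I_*)$ of $\Phi(M)$ has values in $(0,1)$, because it is an exponential average of past values of $\sigma$. From any initial state, the curve $E(t)=E_*+e^{-t/\tau}(E(0)-E_*)$, with the analogous $I(t)$, solves (\ref{WC}) for the input $h_E=\sigma^{-1}(E_*)-w_{EE}\ast E+w_{EI}\ast I$ and the analogous $h_I$. Once the state is close enough to $(E_*,I_*)$, the constant inputs can be restored.
\end{remark}

\section{Final Discussion}

A homogeneous $p$-adic network has only four couplings per level, and its wiring is far from most connection matrices. Theorem \ref{main} shows that this does not restrict its dynamics on normally attracting manifolds. Up to small perturbations, the only restrictions are the two imposed by a single neuron. Theorem \ref{matrices} shows that one hierarchical wiring, with sufficiently fast neurons, emulates a whole bounded family of connection matrices. Consequently, finite-precision recordings of the autonomous activity of finitely many neurons cannot distinguish a network (\ref{target}) from a part of a homogeneous hierarchy with faster neurons.

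These are existence results. The depth and the couplings are very large, and we give no bounds for them. The neurons that display the emulated activity occupy a set of small measure, and the attraction is local. We do not treat refractory terms or the response to time-dependent stimuli. We also do not decide the empirical question of how close measured cortical matrices are to ultrametric ones.

The proof uses the fact that $\Zp$ is totally disconnected: the total input of a neuron changes by multiples of $K$ from one cell to another, without taking the intermediate values. This is impossible on a connected group, where the convolution of an integrable kernel with a bounded function is continuous. We do not know whether Theorem \ref{main} holds for the classical model on the circle, with constant inputs and positive kernels that decrease with distance.

\begin{thebibliography}{99}

\bibitem{ZZ} W. A. Z\'u\~niga-Galindo, B. A. Zambrano-Luna, Hierarchical Wilson-Cowan models and connection matrices, arXiv:2305.00120 (2023).

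\bibitem{WC1} H. R. Wilson, J. D. Cowan, Excitatory and inhibitory interactions in localized populations of model neurons, Biophys. J. 12 (1972), 1--24.

\bibitem{WC2} H. R. Wilson, J. D. Cowan, A mathematical theory of the functional dynamics of cortical and thalamic nervous tissue, Kybernetik 13 (1973), 55--80.

\bibitem{ZZD} W. A. Z\'u\~niga-Galindo, B. A. Zambrano-Luna, B. Dibba, Hierarchical neural networks, $p$-adic PDEs, and applications to image processing, J. Nonlinear Math. Phys. 31 (2024), 63.

\bibitem{ZZI} W. A. Z\'u\~niga-Galindo, B. A. Zambrano-Luna, C. Indoung, Pseudo-traveling waves and bumps in quantum and classical hierarchical cellular neural networks, arXiv:2605.18717 (2026).

\bibitem{Zfield} W. A. Z\'u\~niga-Galindo, $p$-Adic statistical field theory of fluctuation effects in hierarchical neural networks, arXiv:2610.36400 (2026).

\bibitem{Zcrit} W. A. Z\'u\~niga-Galindo, Critical organization of $p$-adic deep neural networks, arXiv:2601.19070 (2026).

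\bibitem{FN} K. Funahashi, Y. Nakamura, Approximation of dynamical systems by continuous time recurrent neural networks, Neural Networks 6 (1993), 801--806.

\bibitem{V1} S. A. Vakulenko, Dissipative systems generating any structurally stable chaos, Adv. Differential Equations 5 (2000), 1139--1178.

\bibitem{V2} S. Vakulenko, Complexit\'e dynamique des r\'eseaux de Hopfield, C. R. Math. Acad. Sci. Paris 335 (2002), 639--642.

\bibitem{Po} P. Pol\'a\v cik, Complicated dynamics in scalar semilinear parabolic equations in higher space dimension, J. Differential Equations 89 (1991), 244--271.

\bibitem{RZ} M. Rakotomalala, J. Zimmer, Layered dissipative neural fields: bounding the dimension of the population activity manifold with infinitely many neurons, arXiv:2609.18774 (2026).

\bibitem{Ta} F. Takens, Detecting strange attractors in turbulence, in: Dynamical Systems and Turbulence, Lecture Notes in Math. 898, Springer, 1981, 366--381.

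\bibitem{BC} S. Boyd, L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985), 1150--1161.

\bibitem{HHD} A. Hart, J. Hook, J. Dawes, Embedding and approximation theorems for echo state networks, Neural Networks 128 (2020), 234--247.

\bibitem{Ha} A. G. Hart, Generalised synchronisations, embeddings, and approximations for continuous time reservoir computers, arXiv:2211.09515 (2022).

\bibitem{Ko} V. Komornik, Rapid boundary stabilization of linear distributed systems, SIAM J. Control Optim. 35 (1997), 1591--1613.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{F1} N. Fenichel, Persistence and smoothness of invariant manifolds for flows, Indiana Univ. Math. J. 21 (1971), 193--226.

\bibitem{F2} N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, J. Differential Equations 31 (1979), 53--98.

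\bibitem{An} D. V. Anosov, Geodesic flows on closed Riemannian manifolds of negative curvature, Trudy Mat. Inst. Steklov. 90 (1967).

\end{thebibliography}
\end{document}
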